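# FACET: A Polynomial-Time Spectral Algorithm for Binary Latent Feature Models with Unknown Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods for binary latent features rely on additivity, which places the $2^K$ latent profiles at the vertices of a parallelotope. Interactions among the features, which are central to cognitive diagnosis, destroy this geometry. We show that the parallelotope survives as a canonical projection of a higher-dimensional polytope, and that four moments determine the projection. This leads to FACET (**F**ourth-moment **A**lgorithm for **C**rystals with int**E**rac**T**ions). Under rank and nondegeneracy conditions and an explicit condition on the interaction structure, FACET recovers the number of features, the interactions and all loadings. Its running time and sample size are polynomial, with an exponent that depends on neither $K$ nor the interaction order. It needs no pure subjects, pure items, sparse loadings, independent features or high signal-to-noise ratio. For clique structures our identifiability condition is necessary and sufficient. When all interactions up to order $s$ are present and $K\ge3$, monotone models are identifiable if and only if $s\le K-2$. We also prove exact recovery of the profiles at a logarithmic signal-to-noise ratio, and asymptotic normality without exact recovery.

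Keywords: Binary Latent Feature Models; Interactions; Identifiability; Spectral Methods; Marginal Polytope; Cognitive Diagnosis Models.

## 1 Introduction

**Binary Latent Features with Interactions.** In cognitive diagnosis and overlapping clustering, subject $i\in[N]$ has a hidden profile $\mathbf a_i\in\{0,1\}^K$ of attributes and an observed response vector $\mathbf R_i\in\mathbb R^J$. The attributes often act jointly: a test question may be solvable only with two skills together. We study the model

$$
\mathbb E[\mathbf R_i\mid \mathbf a_i]=\mathbf d+\sum_{\emptyset\ne S\in\Delta}\boldsymbol\theta_S\,\chi_S(\mathbf a_i),\qquad \chi_S(\mathbf a)=\prod_{k\in S}(2a_k-1). \tag{1}
$$

The *design* $\Delta$ is a family of subsets of $[K]$, called *terms*. It contains all singletons and is closed under taking subsets. Write $D=|\Delta|$, $s=\max_{S\in\Delta}|S|$, $\boldsymbol\theta_\emptyset=\mathbf d$ and $\boldsymbol\Theta=(\boldsymbol\theta_S)_{S\neq\emptyset}\in\mathbb R^{J\times(D-1)}$. The number $K$, the design, the loadings and the law of the profiles are all unknown.

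The case $s=1$ is the additive model. The G-DINA and log-linear diagnosis models (de la Torre, 2011; Henson et al., 2009) have the form (1) under any link function, with $\Delta$ generated by the sets of attributes that the items require. Model (1) also allows every item to load on every term.

**Challenges for Existing Methods.** For additive models, the CRYSTAL algorithm of Gu et al. (2026) reads the profiles off a parallelotope in the singular subspace. It requires pure subjects and a high signal-to-noise ratio, and its authors leave nonlinear means open. Without pure subjects, the methods of Slawski et al. (2013) and Jaffe et al. (2018) take time exponential in $K$ in general. Those of van der Veen (1997) and Kueng and Tropp (2019) take polynomial time when pairwise products of the features are linearly independent.

One cannot apply these methods by treating interactions as extra features. The identity $\chi_{\{k\}}\chi_{\{l\}}=\chi_{\{k,l\}}\chi_\emptyset$ violates the independence condition. Moreover, every Boolean function of an interacting pair lies in the singular subspace, so the binary factorization is not unique.

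Identifiability results that allow interactions, such as Kivva et al. (2021) and Zhang et al. (2026), use zeros in the item-by-attribute Q-matrix. They do not give algorithms polynomial in $K$. For continuous latent variables, Ahuja et al. (2023) identify full-rank polynomial maps up to an affine transformation, and Chen et al. (2023) learn polynomial images of Gaussians of constant dimension. To our knowledge, no polynomial-time method was known for (1) with dense interaction loadings, even for $s=2$, independent attributes and no noise.

**New Geometric Insight: The Parallelotope as a Canonical Projection.** Under (1), the subject embeddings are vertices of a linear image of the marginal polytope of $\Delta$. A determinant maximization removes both the linear distortion and the unknown profile distribution. After this normalization, an explicit operator has each term as an eigenvector, with an integer eigenvalue that counts overlaps in the design. An inequality between these integers separates main effects from interactions. Projecting onto the main effects restores the parallelotope.

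**Methodological Contribution: FACET.** The algorithm uses sample moments of order at most four, one convex program and eigendecompositions. It never enumerates profiles or candidate designs. Three of its ingredients are borrowed:

- The removal of noise follows the multi-view method of Anandkumar et al. (2012).
- The convex program relaxes D-optimal design (Kiefer and Wolfowitz, 1960). Gillis and Vavasis (2015) use a related normalization for simplices.
- Once the parallelotope is restored, its axes are found as in van der Veen (1997).

**Theoretical Contributions.** For every design, we identify and learn each attribute that has no *substitute* in the sense of Definition 2. With a monotone total score we also handle interchangeable attributes, which covers designs containing all interactions up to a given order. We prove matching non-identifiability results, a parametric error rate at every noise level, exact recovery of the profiles, and asymptotic normality.

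**Organization.** Section 2 treats identifiability and geometry, and Section 3 presents FACET. Sections 4 and 5 give guarantees for estimation and inference. Section 6 concludes. All proofs are in the Supplementary Material at the end.

## 2 Identifiability and Crystal Geometry

Following Gu et al. (2026), we first ask what the matrix $\mathbf R^*\in\mathbb R^{N\times J}$ of conditional means determines. Let $\mathbf A$ have rows $\mathbf a_i$. Write $S\oplus T$ for symmetric difference, so that $\chi_S\chi_T=\chi_{S\oplus T}$, and put $\Delta^{(2)}=\{S\oplus T:S,T\in\Delta\}$.

**Definition 1 (Regular representation).** A representation $(\Delta,\mathbf A,\mathbf d,\boldsymbol\Theta)$ of $\mathbf R^*$ in the form (1) is *regular* if both $\boldsymbol\Theta$ and the matrix $(\chi_U(\mathbf a_i))_{i\in[N],\,U\in\Delta^{(2)}}$ have full column rank.

The second condition does not require any particular profile to occur. For uniformly random profiles it holds with high probability once $N\ge CD^2\log D$, by the matrix Chernoff bound (Tropp, 2012). Observing all pure profiles would take at least order $2^K$ subjects. Throughout, $C$ denotes an absolute constant whose value may change.

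### 2.1 Identifiability without Sign Constraints

**Definition 2 (Substitutes and free attributes).** A nonempty set $B\not\ni k$ *substitutes for* $k$ if $B\cup\{k\}\in\Delta$ and

$$
(T\setminus\{k\})\cup B\in\Delta\quad\text{for every term }T\ni k .
$$

An attribute with no substitute is *free*.

If $B$ substitutes for $k$, then so does each of its elements. Thus $k$ is free unless some attribute that interacts with $k$ can replace it in every term. In an additive model all attributes are free.

**Theorem 1 (Free attributes).** *In any two regular representations of the same $\mathbf R^*$, the columns of $\mathbf A$ belonging to free attributes agree up to order and complementation. If all attributes of one representation are free, the two representations coincide up to relabeling and complementing attributes.*

In particular, when all attributes are free, every permutation of $\{0,1\}^K$ that preserves $\operatorname{span}\{\chi_S:S\in\Delta\}$ is a symmetry of the cube. Sei et al. (2009) determine such invariance groups under conditions on the numbers of factor levels that exclude this binary case.

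### 2.2 Identifiability with Interchangeable Attributes

In the *complete design* $\{S:|S|\le s\}$ with $s\ge2$, no attribute is free. There can be a real ambiguity here. For even $s$, replacing $\chi_{\{k\}}$ by $\chi_{\{k\}}\chi_{\{1\}}$ for every $k\neq1$ merely permutes the functions $\chi_S$. A weak form of the usual monotonicity constraint removes it.

**Assumption 1.**

1. If $B$ substitutes for $k$, then $B=\{l\}$ for some $l$, and $\{k\}$ substitutes for $l$. Substitution then partitions the attributes into *classes*, the free attributes being the classes of size one.
2. No class has exactly three members.
3. The expected total score $\mathbf 1^\top\mathbb E[\mathbf R_i\mid\mathbf a_i=\mathbf a]$ is strictly increasing in each $a_k$ on $\{0,1\}^K$.

**Theorem 2 (Interchangeable attributes).** *Two regular representations of the same $\mathbf R^*$ that satisfy Assumption 1 coincide up to relabeling attributes.*

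The next result describes the reach of the two theorems. A *clique design* is one in which a set is a term whenever all its pairs are terms.

**Proposition 1 (Scope and sharpness).**

*(a) Let $\Delta$ be generated by the singletons and by $s$-element sets chosen independently with probability $q$, where $s\geq2$. All attributes are free with probability at least $1-K^2\exp\{-q(1-q)\binom{K-2}{s-1}\}$.*

*(b) A regular representation with a clique design is unique among regular representations, up to relabeling and complementation, if and only if all its attributes are free.*

*(c) Let $K\ge3$. If $s\le K-2$, the complete design satisfies parts 1 and 2 of Assumption 1. If $s\ge K-1$, it is not identifiable on a nonempty open set of parameters, even when $\Delta$ is known and part 3 is imposed.*

The failure at $K=3$, $s=2$ corresponds to the exceptional symmetries of the cut polytope on four points (Deza et al., 1991). It shows that part 2 of Assumption 1 cannot be dropped.

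### 2.3 Geometry of the Population Singular Subspace

Fix a regular representation and let $\boldsymbol\chi(\mathbf a)=(\chi_S(\mathbf a))_{S\in\Delta}$. The matrix $[\mathbf 1,\mathbf R^*]$ has rank $D$. The rows of its left singular matrix are

$$
\mathbf y_i=\boldsymbol\Lambda\boldsymbol\chi(\mathbf a_i)
$$

for an unknown invertible $\boldsymbol\Lambda$. They determine the vector $\mathbf c$ with $\mathbf c^\top\mathbf y_i=1$, the matrix $\mathbf F$ with $\mathbf F\mathbf y_i=\mathbf R^*_i$, and the space $\mathcal L=\operatorname{span}\{\mathbf y_i\mathbf y_i^\top\}$. Define

$$
\mathbf G=\arg\max\{\log\det\mathbf X:\ \mathbf X\in\mathcal L,\ \mathbf X\succ0,\ \mathbf c^\top\mathbf X\mathbf c=1\}. \tag{2}
$$

Put $\mathbf o_\emptyset=\mathbf G^{1/2}\mathbf c$. Let $\Pi$ be the Frobenius-orthogonal projection onto $\mathbf G^{-1/2}\mathcal L\mathbf G^{-1/2}$. Define a matrix $\boldsymbol\Omega$ and a matrix-valued linear map $\mathbf L$ by

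$$
\boldsymbol\Omega^{-1}\mathbf w=\Pi(\mathbf w\mathbf o_\emptyset^\top)\,\mathbf o_\emptyset,\qquad \mathbf L(\mathbf w)=\Pi(\boldsymbol\Omega\mathbf w\mathbf o_\emptyset^\top). \tag{3}
$$

Let $\mathbf P_\rho$ project onto the $\rho$-eigenspace of $\boldsymbol\Omega$ within $\mathbf o_\emptyset^\perp$, and let $\mathbf P_{\ge\rho}=\sum_{\rho'\ge\rho}\mathbf P_{\rho'}$. For an orthogonal projector $\mathbf P$ and the standard basis $(\mathbf e_j)$, set

$$
\Phi_{\mathbf P}(\mathbf M)=\sum_{j=1}^D\mathbf P\,\mathbf L(\mathbf P\mathbf e_j)\,\mathbf M\,\mathbf L(\mathbf P\mathbf e_j)\,\mathbf P,\qquad
\mathbf Z=\sum_\rho\mathbf P_\rho\,\Phi_{\mathbf P_{\ge\rho}}(\mathbf P_{\ge\rho})\,\mathbf P_\rho. \tag{4}
$$

Finally, let $\mathbf P_0$ project onto the kernel of $\mathbf Z$ within $\mathbf o_\emptyset^\perp$.

All these objects are computed from $(\mathcal L,\mathbf c)$ alone. They are described by the *overlap numbers*

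$$
r(U)=\#\{T\in\Delta:T\oplus U\in\Delta\}.
$$

**Lemma 1.** *If $k\in S\in\Delta$, then $r(S)\le r(S\setminus\{k\})$ and $r(S)\le r(\{k\})$. For $|S|\ge2$, equality holds in the second inequality exactly when $S\setminus\{k\}$ substitutes for $k$.*

**Proposition 2 (Canonical geometry).** *There is an orthonormal basis $(\mathbf o_S)_{S\in\Delta}$ of $\mathbb R^D$, containing the vector $\mathbf o_\emptyset$ above, with the following properties.*

*(a) $\mathbf G=\boldsymbol\Lambda\boldsymbol\Lambda^\top$, $\ \mathbf G^{-1/2}\mathbf y_i=\sum_S\chi_S(\mathbf a_i)\mathbf o_S$, and $\mathbf F\mathbf G^{1/2}\mathbf o_S=\boldsymbol\theta_S$.*

*(b) $\boldsymbol\Omega\mathbf o_S=r(S)\mathbf o_S$. Also, $\mathbf L(\mathbf o_S)\mathbf o_T$ equals $\mathbf o_{S\oplus T}$ if $S\oplus T\in\Delta$, and equals $\mathbf 0$ otherwise.*

*(c) $\mathbf P_0$ projects onto $\operatorname{span}\{\mathbf o_{\{k\}}:k\text{ is free}\}$.*

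Thus the points $\mathbf P_0\mathbf G^{-1/2}\mathbf y_i$ are vertices of a cube whose axes are the free attributes. For example, if four attributes interact pairwise along a cycle, then $\boldsymbol\Omega$ has eigenvalue 9 on the constant, 6 on the main effects and 4 on the interactions. These values do not depend on the loadings or on the profile frequencies.

## 3 FACET Method

For noisy data we split the items into four blocks $I_1,\dots,I_4$ that are conditionally independent given the profile. Let $\mathbf x_l=(1,\mathbf R_{I_l}^\top)^\top$ be a subject's augmented responses in block $l$. For each $l\ne1$, fix an index $m=m(l)\notin\{1,l\}$. The input $H\ge2$ is a conditioning bound, specified in Section 4.

### 3.1 Algorithm for Free Attributes

We use two subroutines. The first generates a random matrix. For a projector $\mathbf P$, consider the operator

$$
\mathbf M\mapsto\mathbf P\{\Pi(\mathbf M)-\operatorname{tr}(\mathbf M)\mathbf I/D\}\mathbf P \tag{5}
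$$

on symmetric matrices with $\mathbf M=\mathbf P\mathbf M\mathbf P$. Let $\mathcal M(\mathbf P)$ be the span of its eigenvectors with eigenvalue below $1/(2D)$. Draw once, independently of the data, a standard Gaussian element $\boldsymbol\Xi$ of the symmetric matrices of order $|I_1|+1$. With $\mathbf V$ from Step 1 below, let $\mathbf M(\mathbf P)$ be the projection of $\mathbf V^\top\boldsymbol\Xi\mathbf V$ onto $\mathcal M(\mathbf P)$.

The second subroutine grows the design, starting from $\widehat\Delta=\{\emptyset\}$ and $\widehat{\mathbf o}_\emptyset=\mathbf o_\emptyset$. Put $\mathbf t=\mathbf G^{1/2}\mathbf F^\top\mathbf 1$. To *adjoin* a unit vector, give it a new label $k$ and call it $\mathbf v_k$, with its sign chosen so that $\mathbf t^\top\mathbf v_k\ge0$. Then visit the existing terms $S$ in order of size. Whenever $\|\mathbf L(\mathbf v_k)\widehat{\mathbf o}_S\|>1/2$, add $T=S\cup\{k\}$ to $\widehat\Delta$ and set

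$$
\widehat{\mathbf o}_T=\frac1{|T|}\sum_{l\in T}\mathbf L(\mathbf v_l)\,\widehat{\mathbf o}_{T\setminus\{l\}}. \tag{6}
$$

The algorithm reports failure if a step is undefined or if more than $D$ terms arise.

**Algorithm 1: FACET for free attributes**

1. *Align the blocks.* For $l\ne l'$, let $\mathbf C_{ll'}$ be the sample average of $\mathbf x_l\mathbf x_{l'}^\top$, with singular values below $H^{-14}$ set to zero. Let $\mathbf V$ be an orthonormal basis of the range of $\mathbf C_{12}$, and let $D$ be its dimension. Set
$$\mathbf c=\mathbf V^\top\mathbf e_1,\qquad \mathbf y^{(1)}=\mathbf V^\top\mathbf x_1,\qquad \mathbf y^{(l)}=\mathbf V^\top\mathbf C_{1m}\mathbf C_{lm}^\dagger\mathbf x_l .$$
Form $\mathbf F$ by stacking $\mathbf V$ and the three matrices $\mathbf C_{lm}\mathbf C_{1m}^\dagger\mathbf V$, each without its first row.
2. *Estimate $\mathcal L$.* On symmetric matrices, let $\mathcal K$ be the self-adjoint operator whose quadratic form is the sample average of $(\mathbf y^{(1)\top}\mathbf M\mathbf y^{(2)})(\mathbf y^{(3)\top}\mathbf M\mathbf y^{(4)})$. Let $\mathcal L$ be spanned by its eigenvectors with eigenvalue above $H^{-14}$.
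3. *Restore the cube.* Compute (2)–(4) and $\mathbf P_0$. Form the eigenspaces of $\boldsymbol\Omega$ and $\mathbf Z$ by compressing to $\mathbf o_\emptyset^\perp$ and grouping eigenvalues by their nearest integer.
4. *Find its axes.* Adjoin each eigenvector of $\mathbf M(\mathbf P_0)$ in the range of $\mathbf P_0$.
5. *Output* $\widehat\Delta$, the loadings $\widehat{\boldsymbol\theta}_S=\mathbf F\mathbf G^{1/2}\widehat{\mathbf o}_S$, and the profiles
$$\widehat a_{ik}=\mathbb 1\{\mathbf v_k^\top\mathbf F_\perp^\dagger(\mathbf R_i-\widehat{\boldsymbol\theta}_\emptyset)>0\},\qquad \mathbf F_\perp=\mathbf F\mathbf G^{1/2}(\mathbf I-\mathbf o_\emptyset\mathbf o_\emptyset^\top).$$

### 3.2 Algorithm for Interchangeable Attributes

Within a class, main effects and two-way interactions have the same overlap number. A quadratic filter separates them into individual terms, and the total score then selects the main effects.

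**Algorithm 2: FACET with interchangeable attributes**

1. Run Steps 1–4 of Algorithm 1.
2. For each $\rho$ in decreasing order:
   - Put $\mathbf P=\mathbf P_\rho(\mathbf I-\mathbf P_0)$, $\mathbf M=\mathbf M(\mathbf P)$ and $\mathbf M'=\Phi_{\mathbf P}(\Phi_{\mathbf P}(\mathbf M)+2\mathbf M)$.
   - Visit an orthonormal eigenbasis of $\mathbf M'$ on the range of $\mathbf P$, in decreasing order of $|\mathbf t^\top\mathbf v|$. Adjoin $\mathbf v$ if $\sum_{S\in\widehat\Delta}(\mathbf v^\top\widehat{\mathbf o}_S)^2<1/2$.
3. Run Step 5 of Algorithm 1.

Up to logarithmic factors, both algorithms use at most $NJ^C$ arithmetic operations. We treat eigendecompositions and the convex program (2) as exact, since their cost is polynomial in the dimension and the number of accurate digits (Vandenberghe et al., 1998).

## 4 Theoretical Guarantees for Recovery and Estimation

**Assumption 2.** The pairs $(\mathbf a_i,\mathbf R_i)$ are i.i.d. and satisfy (1). The four blocks are conditionally independent given $\mathbf a_i$, and $\mathbb E R_{ij}^8\le H^8$ for all $j$.

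**Assumption 3.** We have $\|(\mathbf d,\boldsymbol\Theta)\|\le H$ and $\sigma_{D-1}(\boldsymbol\Theta_{I_l,:})\ge1/H$ for each block. Moreover,
$$\boldsymbol\Gamma:=(\mathbb E[\chi_U(\mathbf a_i)\chi_{U'}(\mathbf a_i)])_{U,U'\in\Delta^{(2)}}\succeq\mathbf I/H .$$

The noise law may be unknown and may depend on the profile. Dependence within a block is unrestricted. The condition on $\boldsymbol\Gamma$ permits strongly dependent attributes, as the next result shows.

**Proposition 3.** *If each attribute takes each of its values with conditional probability at least $\delta$ given the others, then $\boldsymbol\Gamma\succeq D^{-6}(2\delta)^{2s}\mathbf I$.*

Since $2^s\le D$, this bound is an inverse polynomial in $D$ for fixed $\delta$, whatever the interaction order.

Our main theorem covers two cases.

- **Case I.** The design is arbitrary, Algorithm 1 is used, and $\mathcal T$ is the set of free attributes.
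- **Case II.** Assumption 1 holds with all increments of the total score at least $1/H$, Algorithm 2 is used, and $\mathcal T=[K]$.

Conclusions are understood up to relabeling attributes and, in Case I, complementing them.

**Theorem 3 (Polynomial-time learning).** *There is an absolute constant $C$ with the following property. Suppose Assumptions 2 and 3 hold, $\beta\in(0,1)$ and $N\ge(JH/\beta)^{2C}$. In either case, with probability at least $1-\beta$,*

$$
\widehat\Delta=\{S\in\Delta:S\subseteq\mathcal T\},\qquad
\max_{S\in\widehat\Delta}\|\widehat{\boldsymbol\theta}_S-\boldsymbol\theta_S\|_2\le\frac{(JH/\beta)^C}{\sqrt N}.
$$

When $\mathcal T=[K]$, this recovers $K$, the design and every item response function. Item $j$ depends on attribute $k$ exactly when $\theta_{jS}\ne0$ for some $S\ni k$. Thresholding therefore recovers the whole Q-matrix once the error bound is below half the smallest nonzero loading magnitude.

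Theorem 3 applies even when no subject can be classified reliably. With stronger signal, all subjects can be.

**Theorem 4 (Exact recovery).** *In the setting of Theorem 3, let $\mathbf E_i=\mathbf R_i-\mathbb E[\mathbf R_i\mid\mathbf a_i]$. Suppose that $\mathbb E\exp(\mathbf u^\top\mathbf E_i)\le\exp(\sigma^2\|\mathbf u\|^2/2)$ for all $\mathbf u$, and that*

$$
\sigma_{D-1}^2(\boldsymbol\Theta)\ge3\sigma^2\log(2NK/\beta).
$$

*Then, with probability at least $1-3\beta$, $\widehat a_{ik}=a_{ik}$ for all $i\in[N]$ and $k\in\mathcal T$.*

For comparison, under Gaussian noise, Assumption 1 of Gu et al. (2026) requires $\sigma_K^2(\boldsymbol\Theta)\gg\sigma^2K^5\log N$ in the additive model. On the other hand, their guarantee needs far fewer subjects when pure subjects are present and the signal is that strong.

## 5 Statistical Inference

The estimator never plugs in estimated profiles, so inference does not depend on exact recovery. Let $\boldsymbol\mu(\mathbf R_i)$ collect the products of responses that use at most one item from each block, and let $\bar{\boldsymbol\mu}$ be its sample mean. Given $\boldsymbol\Xi$, the stacked loading estimates are a function $\widehat{\boldsymbol\theta}=h(\bar{\boldsymbol\mu})$. Let $\boldsymbol\theta$ stack the corresponding true loadings.

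**Theorem 5 (Asymptotic normality).** *Fix a model satisfying Assumptions 2 and 3, in Case I or Case II. For almost every $\boldsymbol\Xi$, the map $h$, with labels aligned, is continuously differentiable near $\mathbb E\boldsymbol\mu$. As $N\to\infty$,*

$$
\sqrt N(\widehat{\boldsymbol\theta}-\boldsymbol\theta)\ \xrightarrow{d}\ \mathcal N\big(\mathbf 0,\ \nabla h\operatorname{Cov}(\boldsymbol\mu)\nabla h^\top\big),
$$

*where $\nabla h$ is evaluated at $\mathbb E\boldsymbol\mu$. Substituting $\bar{\boldsymbol\mu}$ and the sample covariance estimates the limiting covariance consistently.*

This yields Wald tests for main effects and interactions at a fixed test length, whenever the relevant limiting variance is positive.

## 6 Discussion

Interactions destroy the parallelotope in the singular subspace, but the multiplicative relations they create suffice to reconstruct it. Nonlinear binary latent feature models can therefore be learned without anchors and without a search over $2^K$ profiles.

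Several limitations remain. The rank condition requires $J\ge4(D-1)$, so richer designs need longer tests. The condition on $\boldsymbol\Gamma$ excludes strict prerequisite relations among attributes. For designs with one-sided substitution we recover only the free attributes, and a full classification of identifiable designs is open. Finally, the exponent $C$ has not been optimized, and we have not evaluated FACET numerically.

## References

Ahuja, K., Mahajan, D., Wang, Y., and Bengio, Y. (2023). Interventional causal representation learning. *International Conference on Machine Learning*.

Anandkumar, A., Hsu, D., and Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *Conference on Learning Theory*.

Chen, S., Li, J., Li, Y., and Zhang, A. R. (2023). Learning polynomial transformations via generalized tensor decompositions. *Symposium on Theory of Computing*.

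de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika*, 76:179–199.

Deza, M., Grishukhin, V. P., and Laurent, M. (1991). The symmetries of the cut polytope and of some relatives. In *Applied Geometry and Discrete Mathematics*. American Mathematical Society.

Gillis, N. and Vavasis, S. A. (2015). Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. *SIAM Journal on Optimization*, 25:677–698.

Gu, Y., Huang, C., and Xu, Z. (2026). CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. *arXiv:2612.18930*.

Henson, R. A., Templin, J. L., and Willse, J. T. (2009). Defining a family of cognitive diagnosis models using log-linear models with latent variables. *Psychometrika*, 74:191–210.

Jaffe, A., Weiss, R., Carmi, S., Kluger, Y., and Nadler, B. (2018). Learning binary latent variable models: A tensor eigenpair approach. *arXiv:1802.09656*.

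Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2021). Learning latent causal graphs via mixture oracles. *Advances in Neural Information Processing Systems*.

Kueng, R. and Tropp, J. A. (2019). Binary component decomposition, Parts I and II. *arXiv:1907.13603* and *arXiv:1907.13602*.

Sei, T., Aoki, S., and Takemura, A. (2009). Perturbation method for determining the group of invariance of hierarchical models. *Advances in Applied Mathematics*, 43:375–389.

Slawski, M., Hein, M., and Lutsik, P. (2013). Matrix factorization with binary components. *Advances in Neural Information Processing Systems*.

Stewart, G. W. and Sun, J. (1990). *Matrix Perturbation Theory*. Academic Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

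van der Veen, A.-J. (1997). Analytical method for blind binary signal separation. *IEEE Transactions on Signal Processing*, 45:1078–1082.

Vandenberghe, L., Boyd, S., and Wu, S.-P. (1998). Determinant maximization with linear matrix inequality constraints. *SIAM Journal on Matrix Analysis and Applications*, 19:499–533.

Zhang, W., Wang, Y., and Gu, Y. (2026). Discrete causal representation learning. *arXiv:2603.25017*.

## Supplementary Material

### S.1 Population Geometry

**Proof of Lemma 1.** Put $B=S\setminus\{k\}$. For $T\subseteq[K]\setminus\{k\}$, let $p,p',q,q'$ be the indicators that $T$, $T\cup\{k\}$, $T\oplus B$ and $(T\oplus B)\cup\{k\}$ belong to $\Delta$. Closure under subsets gives $p\ge p'$ and $q\ge q'$. Hence

$$
r(B)-r(S)=\sum_T(pq+p'q'-pq'-p'q)=\sum_T(p-p')(q-q')\ge0 .
$$

This is the standard compression argument for set systems.

Next, the map $T\mapsto T\oplus S$ pairs up the terms counted by $r(S)$, and exactly one member of each pair contains $k$. Therefore

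$$
r(S)=2\,\#\{T\in\Delta:k\in T,\ T\oplus S\in\Delta\}\le2\,\#\{T\in\Delta:k\in T\}=r(\{k\}).
$$

Equality means that $T\oplus S\in\Delta$ for every term $T\ni k$. This is equivalent to substitution, because

$$
T\oplus S\subseteq(T\setminus\{k\})\cup B=(T\setminus B)\oplus S .\qquad\square
$$

**Proof of Proposition 2.** For $U\in\Delta^{(2)}$, let $\mathbf L_U$ be the $\Delta\times\Delta$ matrix with entries $\mathbb 1\{S\oplus T=U\}$. These matrices have disjoint supports, $\|\mathbf L_U\|_F^2=r(U)$, and $\mathbf L_\emptyset=\mathbf I$. Moreover,

$$
\boldsymbol\chi(\mathbf a)\boldsymbol\chi(\mathbf a)^\top=\sum_{U\in\Delta^{(2)}}\chi_U(\mathbf a)\mathbf L_U . \tag{7}
$$

By regularity, $\mathcal L=\boldsymbol\Lambda\mathcal L_0\boldsymbol\Lambda^\top$ with $\mathcal L_0=\operatorname{span}\{\mathbf L_U\}$. Also $\boldsymbol\Lambda^\top\mathbf c=\mathbf e_\emptyset$.

(a) Every matrix in $\mathcal L_0$ has constant diagonal. So if $\mathbf X$ is feasible in (2), then $\boldsymbol\Lambda^{-1}\mathbf X\boldsymbol\Lambda^{-\top}$ has unit diagonal. By Hadamard's inequality its determinant is at most one, with equality only at $\mathbf I$. Since $\mathbf I\in\mathcal L_0$, we obtain $\mathbf G=\boldsymbol\Lambda\boldsymbol\Lambda^\top$. Thus $\mathbf G^{-1/2}\boldsymbol\Lambda$ is orthogonal. Let $\mathbf o_S$ be its columns. The identities in (a), and $\mathbf o_\emptyset=\mathbf G^{1/2}\mathbf c$, follow.

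(b) From now on, write matrices in the basis $(\mathbf o_S)$. Then

$$
\Pi(\mathbf M)=\sum_U\langle\mathbf M,\mathbf L_U\rangle\,\mathbf L_U/r(U). \tag{8}
$$

In particular $\Pi(\mathbf o_S\mathbf o_\emptyset^\top)=\mathbf L_S/r(S)$. Since $\mathbf L_S\mathbf o_\emptyset=\mathbf o_S$, definition (3) gives $\boldsymbol\Omega\mathbf o_S=r(S)\mathbf o_S$ and $\mathbf L(\mathbf o_S)=\mathbf L_S$.

(c) Suppose $\mathbf P$ projects onto $\operatorname{span}\{\mathbf o_S:S\in\mathcal E\}$. The sum defining $\Phi_{\mathbf P}$ does not depend on the orthonormal basis, so

$$
\Phi_{\mathbf P}(\mathbf M)_{S,T}=\sum_{U\in\mathcal E}M_{S\oplus U,\,T\oplus U}\qquad(S,T\in\mathcal E). \tag{9}
$$

Here entries indexed outside $\Delta$ are zero. Hence $\mathbf Z$ is diagonal. For $S\neq\emptyset$, its entry $Z_{S,S}$ counts the decompositions $S=T\oplus U$ into nonempty terms with $r(T),r(U)\ge r(S)$.

If $|S|\ge2$, then $S=\{k\}\oplus(S\setminus\{k\})$ is such a decomposition for any $k\in S$, by Lemma 1. If $S=\{k\}$, the two terms must be $B$ and $B\cup\{k\}$ for some nonempty $B\not\ni k$. By Lemma 1, they qualify exactly when $B$ substitutes for $k$. So $Z_{S,S}=0$ exactly when $S$ is a free singleton. $\square$

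### S.2 The Algorithms with Population Inputs

Let $\mathbf P$ and $\mathcal E$ be as in (9). By (8), the nonzero eigenvalues of (5) are the nonzero numbers among $\|\mathbf P\mathbf L_U\mathbf P\|_F^2/r(U)$, $U\ne\emptyset$. Each is at least $1/D$. Therefore $\mathcal M(\mathbf P)$ consists of the symmetric matrices supported on $\mathcal E\times\mathcal E$ that satisfy

$$
\sum_{S\oplus T=U}M_{S,T}=0\qquad\text{for every }U\ne\emptyset . \tag{10}
$$

The matrix $\mathbf M(\mathbf P)$ is a standard Gaussian element of this space.

We also justify the classes in Assumption 1. Two attributes substitute for each other exactly when they form a term and their transposition preserves $\Delta$. If this holds for $k,l$ and for $l,m$, then it holds for $k,m$, by conjugating with the transposition of $l$ and $m$.

**Lemma S.1.**

*(a) $\mathcal M(\mathbf P_0)=\operatorname{span}\{\mathbf o_{\{k\}}\mathbf o_{\{k\}}^\top:k\text{ is free}\}$.*

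*(b) Under Assumption 1, the range of $\mathbf P_\rho(\mathbf I-\mathbf P_0)$ is spanned by two kinds of terms. "New" terms are the singletons and pairs inside a class of size at least two whose attributes have overlap number $\rho$. "Old" terms involve only attributes with overlap number above $\rho$. For each new term $S$, the vector $\mathbf o_S$ is an eigenvector of $\mathbf M'$.*

*(c) Call an eigenvalue distinguished if it belongs to a free attribute in $\mathbf M(\mathbf P_0)$ or, under Assumption 1, to a new term in some $\mathbf M'$. With probability at least $1-D^2g$, each distinguished eigenvalue is at distance more than $g$ from all other eigenvalues of its matrix.*

*Proof.* (a) Distinct pairs of singletons have distinct symmetric differences. So (10) forces all off-diagonal entries to vanish.

(b) Let $r(S)=\rho$. By Lemma 1, each $k\in S$ has $r(\{k\})\ge\rho$. If equality holds for some $k$, then $S$ is $\{k\}$ or a pair inside the class of $k$. Conversely, all singletons and pairs of a class have the same overlap number. This proves the description of the terms.

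Partition these terms into parts: one part for each class, and one for all old terms. Different parts involve disjoint sets of attributes. If $S$ and $T$ lie in different parts, then $S\oplus T$ determines the pair $\{S,T\}$ and belongs to no part. By (10), $\mathcal M(\mathbf P)$ is an orthogonal sum of spaces, one for each diagonal block. By (9), $\Phi_{\mathbf P}$ acts on each block separately. Thus $\mathbf M'$ is block diagonal, with independent blocks.

Fix a class $\mathcal C$ and put $n=|\mathcal C|+1$, so that $n\ge3$ and $n\ne4$. Identify each singleton $\{k\}$ with $\{0,k\}$. The new terms of $\mathcal C$ become the edges of the complete graph on $\mathcal C\cup\{0\}$, and $\oplus$ is preserved. We evaluate (9) according to $U=S\oplus T$.

- If $U=\{a,b\}$, the entries are $m_c=M_{ac,cb}$ for $c\ne a,b$, and (10) gives $\sum_cm_c=0$. Then $\Phi_{\mathbf P}(\mathbf M)_{ac,cb}=m_c+\sum_{d\ne a,b,c}m_d=0$.
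- If $|U|=4$, the three pairings of $U$ carry entries $m_1,m_2,m_3$ with sum zero. The map $\Phi_{\mathbf P}$ replaces $m_1$ by $2(m_2+m_3)=-2m_1$, and likewise for the others.
- If $U=\emptyset$, then $\Phi_{\mathbf P}$ acts on the diagonal as $\mathbf B^\top\mathbf B-2\mathbf I$, where $\mathbf B$ is the vertex-edge incidence matrix.

The filter $\Phi_{\mathbf P}(\Phi_{\mathbf P}+2)$ therefore annihilates all off-diagonal entries of the block. Let $\boldsymbol\gamma$ be the diagonal of $\mathbf M$ on the block, a standard Gaussian vector. Since $\mathbf B\mathbf B^\top=(n-2)\mathbf I+\mathbf 1\mathbf 1^\top$, the entry of $\mathbf M'$ at the edge $ab$ is $\zeta_a+\zeta_b$, where

$$
\boldsymbol\zeta=\{(n-4)\mathbf I+\mathbf 1\mathbf 1^\top\}\mathbf B\boldsymbol\gamma .
$$

(c) The covariance of $\boldsymbol\zeta$ has eigenvalues $(n-4)^2(n-2)$ and $(2n-4)^2(2n-2)$, both at least one. So every distinguished eigenvalue is Gaussian with variance at least one, and so is the difference of two from the same class. Every other eigenvalue of the matrix is independent of the given one. Each comparison thus fails with probability at most $g$, and there are at most $D^2$ comparisons. $\square$

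**Lemma S.2.** *With population inputs, almost surely, Algorithm 1 adjoins exactly the vectors $\pm\mathbf o_{\{k\}}$ for free $k$. Under Assumption 1, Algorithm 2 adjoins exactly the vectors $\mathbf o_{\{k\}}$ for $k\in[K]$. At every stage, $\widehat\Delta$ consists of the terms on the adjoined attributes, and $\widehat{\mathbf o}_S=\mathbf o_S$ after the corresponding complementations.*

*Proof.* The claim for Algorithm 1 follows from Lemma S.1(a) and (c). Proposition 2(b) shows by induction that adjoining attribute vectors produces the stated terms and vectors.

For Algorithm 2, put $t_S=\mathbf t^\top\mathbf o_S=\mathbf 1^\top\boldsymbol\theta_S$. Acquiring attribute $k$ increases the total score by $2\sum_{S\ni k}t_S\chi_{S\setminus\{k\}}(\mathbf a)$. Let $\tau>0$ be the smallest such increment. Averaging uniformly over all coordinates except $a_l$ gives

$$
t_{\{k\}}\ge|t_{\{k,l\}}|+\tau/2, \tag{11}
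$$

and full averaging gives $t_{\{k\}}\ge\tau/2$. So signs are chosen correctly, and both members of a pair are visited before the pair itself.

Now argue by induction on decreasing $\rho$. By Lemma S.1, each visited vector either is $\pm\mathbf o_S$ for a new term $S$ or lies in the span of the old terms. Old terms already belong to $\widehat\Delta$, and so does each new pair when its turn comes. For these vectors the test statistic equals one. For a new singleton it equals zero. $\square$

### S.3 Identifiability

**Proof of Theorem 1.** The objects of Section 2.3 depend only on $\mathbf R^*$. By Lemma S.1(a), the rank-one projectors in $\mathcal M(\mathbf P_0)$ are exactly the matrices $\mathbf o_{\{k\}}\mathbf o_{\{k\}}^\top$ with $k$ free. Since $\mathbf o_{\{k\}}^\top\mathbf G^{-1/2}\mathbf y_i=2a_{ik}-1$, the first claim follows.

Align the labels and signs of the free attributes. For a set $S$ of them, the vector $\prod_{k\in S}\mathbf L(\mathbf o_{\{k\}})\,\mathbf o_\emptyset$ is common to both representations. In each, it equals $\mathbf o_S$ if $S$ is a term and $\mathbf 0$ otherwise. If all attributes of the first representation are free, these vectors span $\mathbb R^D$. The second then has the same terms and no others. The loadings agree by Proposition 2(a). $\square$

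**Proof of Theorem 2.** Run Algorithm 2 from the population objects $(\mathcal L,\mathbf c,\mathbf F)$, using a standard Gaussian symmetric $D\times D$ matrix. By Lemma S.2, for almost every draw it returns the basis $(\mathbf o_S)$ of each of the two representations. This basis determines the representation by Proposition 2(a). $\square$

**Proof of Proposition 1.** (a) Fix $k\ne l$. For each $(s-1)$-element set $T$ avoiding both, consider the event that $T\cup\{k\}$ is chosen and $T\cup\{l\}$ is not. These events are independent, each has probability $q(1-q)$, and each prevents $\{l\}$ from substituting for $k$. A union bound over $(k,l)$ finishes the proof.

(b) Sufficiency is Theorem 1. For necessity, suppose $\{l\}$ substitutes for $k$. Every other attribute that interacts with $k$ then interacts with $l$. By the clique property, $T\cup\{l\}\in\Delta$ for all terms $T\ni k$. Replacing $\chi_{\{k\}}$ by $\chi_{\{k\}}\chi_{\{l\}}$ therefore permutes the functions indexed by $\Delta$, and also those indexed by $\Delta^{(2)}$. This gives another regular representation. By linear independence, its new attribute is neither an old attribute nor the complement of one.

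(c) For $s=1$ all attributes are free. Let $2\le s\le K-2$. Any two attributes substitute for each other, so there is one class, of size $K\ge4$. Given a pair $B\not\ni k$, choose an $s$-element set $T\ni k$ disjoint from $B$. Then $(T\setminus\{k\})\cup B$ has $s+1$ elements. Hence no pair, and so no larger set, substitutes for $k$.

Now let $s\ge K-1$. Regularity forces all profiles to occur. Let $\phi$ exchange the profiles $\mathbf e_1$ and $\mathbf e_2$ and fix all others. The span of the terms consists of all functions, or of all functions orthogonal to $\chi_{[K]}$ under the uniform law. In both cases $\phi$ preserves it, so the profiles $\phi(\mathbf a_i)$ give another regular representation.

Suppose that every profile has a larger total score than all profiles with fewer attributes. This is a nonempty open condition, and under it both representations are monotone. They are inequivalent, because $\phi$ moves two of at least eight vertices, whereas a nontrivial symmetry of the cube moves at least half of them. $\square$

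### S.4 Estimation

**Proof of Proposition 3.** The family $\Delta^{(2)}$ is closed under subsets and has at most $D^2$ members, each of size at most $2s$. Let $w=\sum_{U\in\Delta^{(2)}}w_U\chi_U$, regarded as a multilinear polynomial in $x_k=2a_k-1$. Norms in this proof are $L_2$ norms under the profile law.

The conditional variance of $w$ given all attributes except $k$ is at least $4\delta(1-\delta)(\partial_kw)^2\ge2\delta(\partial_kw)^2$. Iterating gives $\|\partial_Uw\|\le(2\delta)^{-s}\|w\|$ for $U\in\Delta^{(2)}$. Taylor's formula at $\mathbf x$, evaluated at the origin, gives

$$
w_U=\sum_{U'\in\Delta^{(2)},\,U'\supseteq U}(-1)^{|U'\setminus U|}\chi_{U'\setminus U}\,\partial_{U'}w .
$$

Hence $|w_U|\le D^2(2\delta)^{-s}\|w\|$. Squaring and summing over $U$ proves the claim. $\square$

The only nonstandard perturbation bound we need concerns the convex program.

**Lemma S.3.** *Let $\mathcal L'$ be a space of symmetric matrices whose projector is within $\eta$ of the projector onto $\mathcal L_0$ in operator norm, and let $\|\mathbf c'-\mathbf e_\emptyset\|\le\eta$. If $D^2\eta$ is below a small absolute constant, then (2) with inputs $(\mathcal L',\mathbf c')$ has a unique solution $\mathbf G'$, and $\|\mathbf G'-\mathbf I\|_F\le CD^2\eta$.*

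*Proof.* The functional $\mathbf Y\mapsto\operatorname{tr}\mathbf Y-DY_{\emptyset,\emptyset}$ vanishes on $\mathcal L_0$ and has norm at most $2D$. Hence

$$
|\operatorname{tr}\mathbf Y-D\,\mathbf c'^\top\mathbf Y\mathbf c'|\le5D\eta\|\mathbf Y\|_F\qquad(\mathbf Y\in\mathcal L'). \tag{12}
$$

A positive semidefinite matrix has Frobenius norm at most its trace. So (12) shows that every feasible matrix has trace at most $2D$. Projecting $\mathbf I$ onto $\mathcal L'$ and rescaling gives a feasible $\mathbf X$ with $\|\mathbf X-\mathbf I\|_F\le CD\eta\le1/2$. A maximizer therefore exists, and it is unique by strict concavity.

Put $\mathbf Y=\mathbf G'-\mathbf X$. Then $\mathbf c'^\top\mathbf Y\mathbf c'=0$, and first-order optimality gives $\langle\mathbf G'^{-1},\mathbf Y\rangle=0$. Using $\|\mathbf X\|\le2$, $\|\mathbf G'\|\le2D$ and (12),

$$
\frac{\|\mathbf Y\|_F^2}{4D}\le\operatorname{tr}(\mathbf X^{-1}\mathbf Y\mathbf G'^{-1}\mathbf Y)
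=\langle\mathbf X^{-1}-\mathbf G'^{-1},\mathbf Y\rangle
=\langle\mathbf X^{-1}-\mathbf I,\mathbf Y\rangle+\operatorname{tr}\mathbf Y\le CD\eta\|\mathbf Y\|_F .
$$

The bound follows. $\square$

**Proof of Theorem 3.** Put $\kappa=JH/\beta$, and note that $D\le J$. Call a sample quantity *accurate* if it is within $\kappa^C/\sqrt N$ of its population counterpart. For population quantities of norm at most $\kappa^C$, standard perturbation bounds (Stewart and Sun, 1990) show that the following operations preserve accuracy, with a larger $C$:

- products, and sums of polynomially many terms;
- pseudoinverses at equal rank and positive definite square roots, when the nonzero singular values are at least $\kappa^{-C}$;
- spectral projectors and truncated singular value decompositions, across a gap of at least $\kappa^{-C}$.

Apart from recursion (6), which we treat separately, the algorithm nests these operations to a bounded depth. The constant $C$ therefore remains absolute. The lower bound on $N$ makes every error smaller than the gaps listed below.

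*Step 1: random events.* The algorithm uses at most $(J+1)^4$ sample moments. By Hölder's inequality, each has variance at most $H^8/N$. By Chebyshev's inequality, all are accurate with probability at least $1-\beta/4$. By Markov's inequality, $\|\boldsymbol\Xi\|_F\le\kappa^C$ with probability at least $1-\beta/4$.

*Step 2: alignment.* We have $\mathbb E[\mathbf x_l\mid\mathbf a]=\mathbf W_l\boldsymbol\chi(\mathbf a)$, where

$$
\mathbf W_l=\begin{pmatrix}1&\mathbf 0\\ \mathbf d_{I_l}&\boldsymbol\Theta_{I_l,:}\end{pmatrix}.
$$

This matrix has a left inverse of norm at most $1+H+H^2\le H^3$. The matrix $\boldsymbol\Sigma=\mathbb E\boldsymbol\chi\boldsymbol\chi^\top$ is a principal submatrix of $\boldsymbol\Gamma$, so $\boldsymbol\Sigma\succeq\mathbf I/H$. By conditional independence, the population matrix $\mathbf C_{ll'}$ equals $\mathbf W_l\boldsymbol\Sigma\mathbf W_{l'}^\top$. It has rank $D$, and its nonzero singular values are at least $H^{-7}$.

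So $D$ is found correctly, and the sample basis is accurate for some orthonormal basis $\mathbf V$ of the range of $\mathbf W_1$. Put $\boldsymbol\Lambda=\mathbf V^\top\mathbf W_1$. In the population,

$$
\mathbf C_{1m}\mathbf C_{lm}^\dagger=\mathbf W_1\mathbf W_l^\dagger,\qquad \mathbf C_{lm}\mathbf C_{1m}^\dagger\mathbf V=\mathbf W_l\boldsymbol\Lambda^{-1}.
$$

Hence $\mathbb E[\mathbf y^{(l)}\mid\mathbf a]=\boldsymbol\Lambda\boldsymbol\chi(\mathbf a)$ for every $l$, $\boldsymbol\Lambda^\top\mathbf c=\mathbf e_\emptyset$, and $\mathbf F\boldsymbol\Lambda=(\mathbf d,\boldsymbol\Theta)$. The sample versions of $\mathbf c$, $\mathbf F$ and $\mathcal K$ are accurate.

*Step 3: normalization.* The population quadratic form of $\mathcal K$ is $\mathbb E\langle\mathbf M,\boldsymbol\Lambda\boldsymbol\chi\boldsymbol\chi^\top\boldsymbol\Lambda^\top\rangle^2$. Use (7), the bound $\boldsymbol\Gamma\succeq\mathbf I/H$, and the fact that the $\mathbf L_U$ are orthogonal with norm at least one. It follows that $\mathcal K$ has range $\boldsymbol\Lambda\mathcal L_0\boldsymbol\Lambda^\top$, and that its nonzero eigenvalues are at least $\sigma_{\min}^4(\boldsymbol\Lambda)/H\ge H^{-13}$. So Sections S.1 and S.2 apply to the population inputs, and the projector onto $\mathcal L$ is accurate.

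The change of variable $\mathbf X\mapsto\boldsymbol\Lambda^{-1}\mathbf X\boldsymbol\Lambda^{-\top}$ has condition number at most $\kappa^C$ and shifts the objective of (2) by a constant. Lemma S.3 then shows that $\mathbf G$ is accurate. Consequently so are $\mathbf o_\emptyset$, $\Pi$ and $\mathbf t$.

*Step 4: spectral steps.* The eigenvalues of $\boldsymbol\Omega$ are integers in $[1,D]$, and those of $\mathbf Z$ are integers. The nonzero eigenvalues of (5) are at least $1/D$. Therefore $\mathbf L$, all the projectors, and the matrices $\mathbf M(\mathbf P)$ and $\mathbf M'$ are accurate.

Conditionally on the data, $\mathbf V^\top\boldsymbol\Xi\mathbf V$ is standard Gaussian. Apply Lemma S.1(c) with $g=\beta/(4D^2)$. With probability at least $1-\beta/4$, the eigenvectors for all distinguished eigenvalues are accurate up to sign. In Algorithm 2, each remaining visited vector is orthogonal to these and lies in an accurate subspace. It is therefore within $\kappa^C/\sqrt N$ of the span of the old terms.

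*Step 5: growth of the design.* The candidate vectors do not depend on earlier adjoining decisions, so errors accumulate only through (6). Let $\eta\le\kappa^C/\sqrt N$ bound the errors in $\mathbf o_\emptyset$ and in the matrices $\mathbf L(\mathbf v_k)$. Let $\varepsilon_j$ bound the error in $\widehat{\mathbf o}_S$ for $|S|=j$. Each $\mathbf L_{\{k\}}$ is a partial permutation matrix and has norm at most one. Hence

$$
\varepsilon_0\le\eta,\qquad\varepsilon_{j+1}\le(1+\eta)\varepsilon_j+\eta,
$$

which gives $\varepsilon_j\le CD\eta$ for all $j\le s$.

In the population, every quantity compared with $1/2$ equals zero or one. In Case II, the sign choices and the comparisons (11) have margin at least $1/(2H)$. The induction in Lemma S.2 therefore holds for the sample algorithm as well. Thus $\widehat\Delta$ is correct, and every $\widehat{\mathbf o}_S$ and $\widehat{\boldsymbol\theta}_S$ is accurate. $\square$

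**Proof of Theorem 4.** By Proposition 2(a), the population row vector $\mathbf o_{\{k\}}^\top\mathbf F_\perp^\dagger$ is row $\{k\}$ of $\boldsymbol\Theta^\dagger$. The population score of subject $i$ is therefore

$$
2a_{ik}-1+(\boldsymbol\Theta^\dagger\mathbf E_i)_{\{k\}} .
$$

The last term exceeds $0.9$ in absolute value with probability at most

$$
2\exp\{-0.405\,\sigma_{D-1}^2(\boldsymbol\Theta)/\sigma^2\}\le\beta/(NK).
$$

The constraint in (2) makes the sample vector $\mathbf o_\emptyset$ a unit vector. So, on the event of Theorem 3, the sample matrix $\mathbf F_\perp$ has rank $D-1$ and its pseudoinverse is accurate. By the eighth-moment bound, $\max_{i,j}|R_{ij}|\le H(NJ/\beta)^{1/8}$ with probability at least $1-\beta$. All sample scores are then within $\kappa^CN^{-3/8}$ of the population scores. This is below $0.1$ when the constant in Theorem 3 is large enough. A union bound completes the proof. $\square$

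### S.5 Inference

**Proof of Theorem 5.** Fix $\boldsymbol\Xi$ such that the distinguished population eigenvalues are simple. By Lemma S.1(c), this holds almost surely. Replacing $\mathbf V$ by another orthonormal basis rotates all intermediate objects and leaves the output unchanged. Near $\mathbb E\boldsymbol\mu$ we may therefore choose $\mathbf V$ smoothly, by projecting a fixed basis and orthonormalizing.

Spectral truncation across a gap, pseudoinversion at constant rank, positive definite square roots and simple eigenvectors are all smooth operations. The solution of (2) is smooth by the implicit function theorem, because $\log\det$ has a negative definite Hessian. By the proof of Theorem 3, the recovered terms are locally constant up to labels and signs. Formula (6) does not depend on the order in which attributes are adjoined.

Hence $h$ is continuously differentiable near $\mathbb E\boldsymbol\mu$, and $h(\mathbb E\boldsymbol\mu)=\boldsymbol\theta$. Assumption 2 gives $\boldsymbol\mu$ a finite covariance. The central limit theorem and the delta method yield the limit law. Continuity of $\nabla h$ and the law of large numbers give consistency of the covariance estimator. $\square$
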